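\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cost}{\mathsf{COST}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}[2]{\lfloor #1\rfloor_{#2}}
\newcommand{\fmin}{f_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{Time Decay Coresets for Euclidean Clustering\\ with Nearly Optimal Memory at Fixed Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time decay stream discounts every point according to its age. Known coreset algorithms pay for this with memory overheads polylogarithmic in the stream length $n$. We remove these overheads for Euclidean $k$-median ($z=1$) and $k$-means ($z=2$) when the dimension is large enough. For points in $[\Delta]^d$ with $d,\Delta\le\poly(n)$, we maintain an $\epsilon$-coreset in $\tilde O(k\epsilon^{-z-2})(d+\log n)\log n$ bits under any nonincreasing decay function, including exponential decay and sliding windows. Under polynomial decay with a fixed exponent, $\tilde O(k\epsilon^{-z-2})(d+\log\log n)\log n$ bits suffice. Here $\tilde O$ hides only powers of $\log(k/\epsilon)$, and the output at any fixed time is correct with probability $9/10$. Thus for $d\ge\log n$, respectively $d\ge\log\log n$, the number of words is independent of $n$.

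For fixed $\epsilon$, $2\le k\le n^{1/4}$ and $\Delta\ge\sqrt n$, both bounds are tight up to a factor $O(\log^5k)$, the first already for sliding windows. In the same range, maintaining a coreset made of exact input points takes $\Omega(kd\log^2n)$ bits, even under polynomial decay.
\end{abstract}

\section{Introduction}
A \emph{streaming algorithm} reads its input once, in order, and must answer questions about it from a memory far smaller than the input. For clustering, this memory usually holds a \emph{coreset}: a small weighted point set on which every choice of $k$ centers has nearly the same cost as on the data. Euclidean $k$-median and $k$-means have coresets of $\poly(k/\epsilon)$ points \cite{CLSS22}, however large the data set is.

The first streaming constructions, based on merge-and-reduce \cite{HM04}, exceeded the offline size by powers of $\log n$. Cohen-Addad, Wang, Woodruff and Zhou \cite{CWWZ25} showed that these factors are unnecessary in insertion-only streams, where a number of words independent of $n$ is enough. We ask whether this remains true when old data loses its importance.

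\subsection{Motivation}
In the \emph{time decay} model \cite{CS03}, a point of age $\tau$ has weight $w(\tau)$ for a nonincreasing function $w$. The main examples are polynomial decay $w(\tau)=\tau^{-s}$, exponential decay $w(\tau)=2^{-\tau/h}$, and sliding windows. Braverman, Lang, Ullah and Zhou \cite{BLUZ19} handle polynomial decay by cutting the past into $O(\epsilon^{-1}s\log n)$ blocks and keeping a coreset for each block. The best sliding window coreset \cite{WZZ23} also carries polylogarithmic factors.

One of these logarithms looks unavoidable. Under polynomial decay, the relative weight of two stored points keeps changing. A stream can contain $\Omega(\log n)$ groups of points, each of which dominates the cost at a different future time, and all of them must be remembered. If the coreset has to consist of input points, this does force $\Omega(kd\log^2n)$ bits (Theorem~\ref{thm:lower}). That is $\log n$ times the space taken by $k$ centers.

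We show that these points do not all need to be remembered \emph{accurately}. Some require $d\log\Delta$ bits, but the precisions required along the whole history add up to only $O(d\log(k/\epsilon))$ bits per point on average. The logarithm gained in the number of points is therefore recovered from their coordinates. What remains is an additive cost that does not grow with the dimension, and we determine it for polynomial decay and for sliding windows.

\paragraph{Organization.} Section~\ref{sec:results} states the results and the ideas behind them. Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes definitions and tools. Section~\ref{sec:general} gives the algorithm for general decay, Section~\ref{sec:poly} adapts it to polynomial decay, and Section~\ref{sec:lower} proves the lower bounds.

\section{Our Contributions}\label{sec:results}
The stream has at most $n$ points from $[\Delta]^d=\{0,\dots,\Delta-1\}^d$. The objective is $(k,z)$-clustering, the weighted sum of $z$th powers of Euclidean distances to $k$ centers. The exponent $z$ is a fixed positive integer, on which all constants may depend. For $\epsilon\in(0,1/2]$ put
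\[
L=\lceil\log(nd\Delta)\rceil+10,\qquad \Gamma=k\epsilon^{-z-2}\log^5(k/\epsilon).
\]
A word has $\Theta(L)$ bits. Up to powers of $\log(k/\epsilon)$, $\Gamma$ is the offline coreset size of \cite{CLSS22}.

\subsection{General decay}
\begin{theorem}\label{thm:general}
There is a randomized one-pass algorithm that uses
\[
O\big(\Gamma L\,(d+\log(nL))\big)
\]
bits of memory and $\poly(k,d,1/\epsilon,L)$ time per update, with the following guarantee. For every fixed stream, time $T\le n$ and nonincreasing decay function $w$, its output at time $T$ is an $\epsilon$-coreset for Euclidean $(k,z)$-clustering with probability at least $9/10$. The function $w$ is needed only at query time.
\end{theorem}

The memory bound holds in the worst case and includes working space. The coreset has $O(\Gamma L)$ points, which are rounded input points. It is held in compressed form and can be listed one point at a time.

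For $d\ge\log(nL)$ the algorithm uses $O(\Gamma d)$ words, which is the space needed to write down $\Gamma$ input points. The best previous bound for general decay, or for sliding windows alone, is $k\epsilon^{-\max(4,z+2)}\operatorname{polylog}(n\Delta/\epsilon)$ input points \cite{WZZ23}. Under exponential decay the bound is independent of the half-life $h$. By comparison, \cite{BLUZ19} obtain a constant-factor solution from $O(k\log(h\Delta)+h)$ points, though in any metric space.

\paragraph{Approach.}
We keep a weighted sample. Each sampled point has a \emph{budget}, a lower estimate of a small fraction of the optimal cost of the data that followed it. Budget and weight determine a radius. When enough newer weight lies within this radius, a fair coin either deletes the point or doubles its weight. Three facts make this work without any loss in $n$.

First, a point needs to be known only up to a small fraction of its radius, and can be described relative to the nearest heavier point. Each further digit in this description witnesses a large clustering cost at one particular scale. If one scale had too many witnesses, a budget would have been raised. So each of the $O(L)$ scales contributes only $\tilde O(k\epsilon^{-z-2})$ digits per coordinate, over the entire sample.

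Second, a union bound over times or scales would cost at least a factor $\log\log n$. We avoid it by showing that the sample weights, at a suitable stopping time, are conditional expectations of the weights of an \emph{independent} offline sample. The coreset error is convex in the weights, so the offline guarantee transfers.

Third, rounding is irreversible, and its error is magnified whenever a weight doubles. We draw the coins of each point in advance and keep the digits that it will ever need, while hiding these digits from the sampling rules. We also keep each rounding error small relative to the distance to older points. The total error can then be charged to the optimal cost.

\subsection{Polynomial decay}
\begin{theorem}\label{thm:poly}
Let $s\ge1$. If only nonincreasing decay functions $w$ with $\tau^sw(\tau)$ nondecreasing must be supported, the guarantee of Theorem~\ref{thm:general} is achieved with
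\[
O\big(\Gamma L\,(d+\log(sL))\big)
\]
bits. This class contains $w(\tau)=\tau^{-s'}$ for every $0\le s'\le s$.
\end{theorem}

\paragraph{Approach.}
The only part of the first algorithm that takes $\log n$ bits per sampled point is the arrival time. Under polynomial decay it can be replaced by the name of a block of nearly equal weights, as in \cite{CS03,BLUZ19}.

\subsection{Lower bounds}
\begin{theorem}\label{thm:lower}
Fix $s>0$. Let $n$ be sufficiently large, $d\ge1$, $2\le k\le n^{1/4}$ and $\Delta\ge\sqrt n$. Consider a one-pass algorithm that, for every fixed stream and time, outputs a $\frac12$-coreset with probability at least $9/10$. It needs
\begin{enumerate}
\item[(a)] $\Omega(k(d+\log n)\log n)$ bits for the sliding window of length $\lfloor n/2\rfloor$;
\item[(b)] $\Omega(k(d+\log\log n)\log n)$ bits for $w(\tau)=\tau^{-s}$;
\item[(c)] $\Omega(kd\log^2n)$ bits for $w(\tau)=\tau^{-s}$, if the coreset must consist of input points.
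\end{enumerate}
The constants in (b) and (c) depend on $s$.
\end{theorem}

Table~\ref{table} compares the bounds. For fixed $k$ and $\epsilon$ they match up to constants. We do not determine the optimal dependence on $\epsilon$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Decay & Upper bound & Lower bound\\
\hline\hline
Polynomial & $O(k\log^5k\cdot(d+\log\log n)\log n)$ & $\Omega(k(d+\log\log n)\log n)$\\
\hline
Sliding windows, or all functions & $O(k\log^5k\cdot(d+\log n)\log n)$ & $\Omega(k(d+\log n)\log n)$\\
\hline
\end{tabular}
\caption{Bits of memory for fixed $\epsilon$ and $s$, when $2\le k\le n^{1/4}$, $\Delta\ge\sqrt n$ and $d,\Delta\le\poly(n)$.}
\label{table}
\end{table}

\paragraph{Approach.}
We hide independent messages at $\Omega(\log n)$ ages, and expose any one of them by letting time pass. The term $\log\log n$ has a geometric source. An outlier of a given cost can be a few distant points or many closer ones, and a coreset distinguishes $\Omega(\log n)$ such possibilities.

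\section{Related Work}\label{sec:related}
Datar, Gionis, Indyk and Motwani \cite{DGIM02} show that approximate counting on sliding windows takes $\Theta(\log^2n)$ bits, and Theorem~\ref{thm:lower}(a) adapts their hard instance. Cohen and Strauss \cite{CS03} study general decay functions and reduce them to sliding windows. Kopelowitz and Porat \cite{KP05} count under polynomial decay with $O(\log n)$ bits, so for counting it was known that this decay is cheaper than a window. Coresets under polynomial decay are due to \cite{BLUZ19}.

Clustering on sliding windows is studied in \cite{BLLM16,BELVZ20,EMMZ22,WZZ23}. The structure of Woodruff, Zhong and Zhou \cite{WZZ23} preserves all suffixes and hence handles every nonincreasing decay function. They also prove that a coreset for all prefixes needs $\Omega(k\epsilon^{-2}\log n)$ points for $k$-means. That bound counts points and is consistent with ours.

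Zhu, Tian, Huang and Huang \cite{ZTHH24} study the offline bit complexity of clustering. For insertion-only streams, \cite{CWZ23} reach $o(\log n)$ words for fixed $k,d,\epsilon$, and \cite{CWWZ25,WWXZ26} reach $\tilde O(dk\epsilon^{-\max(4,z+2)})$ words. These are the closest predecessors of our work. Their bound in bits is finer than ours in one respect: powers of $1/\epsilon$ do not multiply its leading term. They store rounded offsets from one approximately optimal set of centers, which is safe because the optimal cost never decreases. Under decay, the part of the data that dominates the cost changes over time, and a single set of centers no longer suffices. Our chains of relative locations are closer to the metric compression of Indyk and Wagner \cite{IW17}.

We use several other known ideas. Sampling each point by its importance among newer points comes from \cite{BDM20}. For matrices, \cite{Pac16,KPPS17} use martingales to show that repeated resampling is as good as offline sampling. Our budgets play the role of the growing cost guesses in \cite{COP03,BLUZ19}. The offline analysis in Lemma~\ref{lem:offline} combines the radii of Mettu and Plaxton \cite{MP03,BCIS05}, chaining over terminal embeddings as in \cite{CLSS22}, and a self-bounding argument in the style of \cite{SST10}. We prove it in full because we need it for specific sampling probabilities.

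\section{Preliminaries}\label{sec:prelim}
Logarithms are in base two, and powers of two may have negative exponents. We write $B(x,r)$ for a closed Euclidean ball and $\dist(x,C)=\min_{c\in C}\|x-c\|$. The point $p_t$ arrives at time $t$. A \emph{decay function} is a nonincreasing map $w:\{1,2,\dots\}\to[0,\infty)$. A \emph{query} is a nonempty set $C\subset\R^d$ of at most $k$ centers. At time $T$ we put
\[
w_t=w(T-t+1),\qquad \cost(C)=\sum_{t\le T}w_t\dist(p_t,C)^z,\qquad \opt=\min_C\cost(C).
\]

\begin{definition}[$\epsilon$-coreset]
A finite set of points $y_i\in\R^d$ with weights $\omega_i\ge0$ is an $\epsilon$-coreset if $\big|\sum_i\omega_i\dist(y_i,C)^z-\cost(C)\big|\le\epsilon\,\cost(C)$ for all queries $C$.
\end{definition}
As in \cite{BLUZ19}, the $y_i$ need not be input points.

\begin{definition}[Rounding]
For $x\ge0$, the \emph{grid side} $\sigma(x)$ is the largest number in $\{1,2,4,\dots\}$ that is at most $x/\sqrt d$, or $1$ if there is none. For $p\in[\Delta]^d$, the point $\rd px$ is obtained by rounding every coordinate down to a multiple of $\sigma(x)$.
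\end{definition}
The error $\|p-\rd px\|$ is at most $x$, is nondecreasing in $x$, and is zero for $x<1$. The grids are nested, so $\rd{\rd px}{x'}=\rd p{x'}$ for $x'\ge x$.

\begin{lemma}\label{lem:code}
Given $\sigma(x)$ and a point $y\in[\Delta]^d$ with $\|\rd px-y\|\le Kx$, the point $\rd px$ can be encoded in $O(d\log(2+K))$ bits. Decoding one coordinate uses only the same coordinate of $y$.
\end{lemma}
\begin{proof}
Let $\sigma=\sigma(x)>x/(2\sqrt d)$. The integer vector $\rd px/\sigma-\lfloor y/\sigma\rfloor$ has $\ell_1$ norm at most $d+\sqrt dKx/\sigma\le d(1+2K)$. Write each entry $j$ in a prefix-free code of length $O(\log(2+|j|))$ and use concavity of the logarithm.
\end{proof}

\begin{proposition}[Terminal embedding \cite{NN19}]\label{prop:terminal}
Let $P\subset\R^d$ have at most $m\ge2$ points and let $\alpha\in(0,1)$. There is a map $g:\R^d\to\R^{d'}$ with $d'=O(\alpha^{-2}\log m)$ such that $\|x-c\|\le\|g(x)-g(c)\|\le(1+\alpha)\|x-c\|$ for all $x\in P$ and $c\in\R^d$.
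\end{proposition}

We use the Chernoff bound in the form $\Pr[X\ge x]\le2^{-x}$ for a sum $X$ of independent indicators and $x\ge6\E X$. We also use Dudley's inequality. If $\mathcal H\subset B(0,R)\subset\R^m$ has Euclidean covering numbers $\mathcal N(u)$, and $\xi$ is a vector of independent random signs, then for $0<u_0\le R$,
\begin{equation}\label{eq:dudley}
\E\sup_{h\in\mathcal H}|\langle\xi,h\rangle|=O\Big(R+u_0\sqrt m+\int_{u_0}^R\sqrt{\log\mathcal N(u)}\,du\Big).
\end{equation}

\section{General decay}\label{sec:general}
In this section we prove Theorem~\ref{thm:general}. It suffices to obtain error $O(\epsilon)$ for all $\epsilon$ below a small constant, and then rescale $\epsilon$.

\paragraph{Notation.}
Let $N=\lceil\epsilon^{-z-2}\log^4(k/\epsilon)\rceil$ and $M=c_0N$, where $c_0$ is a large integer constant fixed in Lemma~\ref{lem:adaptive}. Let $\eta$ be the largest power of two that is at most $\epsilon/(12kM)$, and let $\fmin=2^{-6z}$.

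\subsection{Algorithm}
The algorithm keeps a list $S$ of indices, called \emph{items}, in order of arrival. Item $t$ has a \emph{weight} $v_t\ge1$ and a \emph{budget} $f_t\ge\fmin$, both powers of two. Define
\[
\rho_t(\lambda)=(\lambda/v_t)^{1/z},\qquad \rho_t=\rho_t(f_t),\qquad q_t=\rd{p_t}{\eta\rho_t}.
\]
We call $\rho_t$ the \emph{radius} and $q_t$ the \emph{view} of $t$. Both change with $v_t$ and $f_t$. Sampling decisions see the points only through their views.

The \emph{heavy order} lists items by decreasing weight, with newer items first in case of ties. For a power of two $\lambda>\fmin$, let $S_\lambda=\{t\in S:f_t<\lambda\}$. Scan $S_\lambda$ in heavy order, and select $t$ if fewer than $M$ previously selected items have their views in $B(q_t,\rho_t(\lambda))$. Let $U_\lambda$ be the set of selected items. A large $U_\lambda$ certifies that the items of $S_\lambda$ are expensive to cluster. There are two rules.
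\begin{description}
\item[Raise.] If $|U_\lambda|\ge2kM$, set the budget of the oldest item of $S_\lambda$ to $\lambda$.
\item[Flip.] If the items $u>t$ with $v_u\ge v_t$ and $\|q_u-q_t\|\le40\rho_t$ have total weight at least $Mv_t$, then either double $v_t$ or delete $t$, with equal probability.
\end{description}
Budgets are always nonincreasing from the oldest item to the newest. A state is \emph{stable} if neither rule applies.

The coins of item $t$ are drawn on arrival, as an integer $\ell_t\ge0$ with $\Pr[\ell_t\ge i]=2^{-i}$. A flip doubles $v_t$ if $v_t<2^{\ell_t}$ and deletes $t$ otherwise. Put $\hat\rho_t=(f_t/2^{\ell_t})^{1/z}$. In place of $p_t$ the algorithm stores $y_t=\rd{p_t}{\delta_t}$, for a nondecreasing tolerance $\delta_t$. Algorithm~\ref{alg} gives the details.

\begin{algorithm}[ht]
\caption{Compressed coreset for all decay functions}\label{alg}
\begin{algorithmic}[1]
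\STATE $S\gets\emptyset$
\FOR{each arriving point $p_T$}
\STATE Add $T$ to $S$ with $v_T=1$, $f_T=\fmin$, $\delta_T=0$, $y_T=p_T$, and draw $\ell_T$
\WHILE{the state is not stable}
\STATE Apply the first available Raise or Flip, in a fixed order
\ENDWHILE
\FOR{$t\in S$, from oldest to newest}
\STATE $E_t\gets\min\{\|y_t-y_u\|:u\in S,\ u<t\}$, or $\infty$ if $t$ is the oldest item
\STATE $\delta_t\gets\max\big(\delta_t,\ \eta\min(\hat\rho_t,E_t)\big)$ and $y_t\gets\rd{y_t}{\delta_t}$
\ENDFOR
\STATE Encode the state as in Lemma~\ref{lem:memory}
\ENDFOR
\ENSURE At time $T$, given $w$: the points $y_t$ with weights $v_t\,w(T-t+1)$, for $t\in S$
\end{algorithmic}
\end{algorithm}

Since budgets only grow and $v_t\le2^{\ell_t}$, we always have $\delta_t\le\eta\hat\rho_t\le\eta\rho_t$. Hence the view can be computed as $q_t=\rd{y_t}{\eta\rho_t}$. A view depends only on $p_t$, $f_t$ and $v_t$, so the evolution of $(S,v,f)$ depends on the $\ell_t$ only through the outcomes of the flips. This gives the following property.
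\begin{quote}
$(\ast)$ Given the outcomes of all flips so far, the variables $\ell_t-\log v_t$ of the stored items and the variables $\ell_t$ of future items are independent, each distributed as $\ell_1$.
\end{quote}
The while loop terminates. Indeed, a flip leaves $v_t$ at most the total weight of the newer items, so all weights are at most $2^n$. A raise requires $\lambda<\max_tv_t\cdot(\sqrt d\Delta)^z$, since otherwise $|U_\lambda|\le M$.

\subsection{Analysis}
We first bound the memory. Let $\mathcal L$ be the set of powers of two in $(\fmin,\,2^L(\sqrt d\Delta)^z]$, so that $|\mathcal L|=O(L)$. The next two lemmas are deterministic.

\begin{lemma}\label{lem:count}
A stable state with all weights at most $2^L$ has $|S|=O(kML)$.
\end{lemma}
\begin{proof}
\emph{Covers.} Fix $\lambda\in\mathcal L$. For $t\in S_\lambda\setminus U_\lambda$, the ball $B(q_t,\rho_t(\lambda))$ contains the views of $M$ items of $U_\lambda$. Scan these balls by increasing radius, and keep a ball if it is disjoint from those already kept. Since $|U_\lambda|<2kM$, fewer than $2k$ are kept. Their centers form a set $A_\lambda$ with $\dist(q_t,A_\lambda)\le2\rho_t(\lambda)$ for all $t\in S_\lambda\setminus U_\lambda$.

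\emph{Colors.} By stability, each $t$ has fewer than $M$ newer items $u$ with $v_u\ge v_t$ and $\|q_u-q_t\|\le40\rho_t$. Color the items from newest to oldest with $M$ colors, so that $t$ differs in color from all these $u$. Let $D_t$ be the distance from $q_t$ to the nearest view of a newer item of the same color and of weight at least $v_t$. Call that item the \emph{partner} of $t$. Then $D_t>40\rho_t$. At most one item of each color and weight has no partner, which accounts for at most $M(L+1)$ items. To each other item $t$ assign a \emph{level}, a power of two $\lambda$ with
\[
20\rho_t(\lambda)<D_t\le40\rho_t(\lambda).
\]
Then $\lambda>f_t$ and $\lambda\in\mathcal L$. Both $t$ and its partner belong to $S_\lambda$.

\emph{One color and one level.} Fix a color and a level $\lambda$. Let $A$ consist of $A_\lambda$ and the views of the items of $U_\lambda$ of this color. List $A$ in farthest-first order. Let $\iota(a)$ be the distance from $a$ to its predecessors, with $\iota=\infty$ for the first point. For every $x$, the points with $\iota>x$ are pairwise more than $x$ apart, and every point of $A$ is within $x$ of one of them.

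Consider the items of this color and level that have a given weight $v$, and put $r=(\lambda/v)^{1/z}$. For such an item $t$, choose $a_t,b_t\in A$ with $\iota>r$ that lie within $3r$ of the views of $t$ and of its partner, respectively. Then $14r<\|a_t-b_t\|\le46r$. The views of these items are pairwise more than $20r$ apart, so the $a_t$ are distinct. If $\iota(a_t)>92r$, then $\iota(b_t)\le46r$. Moreover, two items with $\iota(a_t)>92r$ cannot share $b_t$, as their points $a_t$ would be within $92r$ of each other. So the number of items under consideration is at most
\[
2\,|\{a\in A:r<\iota(a)\le92r\}|.
\]
As $v$ runs over the powers of two, each $a$ is counted for at most $7z$ values of $r$. Hence at most $14z|A|$ items have this color and level.

For one level, the sizes $|A|$ sum over the colors to at most $2kM+|U_\lambda|\le4kM$. Summing over $\mathcal L$ proves the lemma.
\end{proof}

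\begin{lemma}\label{lem:digits}
In a stable state with all weights at most $2^L$, let $G_t$ be the distance from $q_t$ to the nearest view that precedes it in heavy order. Set $G_t=\sqrt d\Delta$ for the first item. Then
\[
\sum_{t\in S}\log(2+G_t/\rho_t)=O(kML).
\]
\end{lemma}
\begin{proof}
Let $\lambda$ be a power of two with $f_t<\lambda<v_tG_t^z$. Then $\lambda\in\mathcal L$ and $t\in S_\lambda$. No preceding view lies in $B(q_t,\rho_t(\lambda))$, so $t\in U_\lambda$. When $G_t>\rho_t$ there are at least $z\log(G_t/\rho_t)-1$ such $\lambda$. The sum is therefore $O(|S|+\sum_{\lambda\in\mathcal L}|U_\lambda|)$. Now use stability and Lemma~\ref{lem:count}.
\end{proof}

\begin{lemma}\label{lem:memory}
With probability at least $0.99$, Algorithm~\ref{alg} processes the whole stream using
\[
O\big(kML\,(d\log(k/\epsilon)+\log L)\big)
\]
bits and $\poly(k,d,1/\epsilon,L)$ time per update. This excludes the arrival times of its $O(kML)$ items, which are needed only for the output.
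\end{lemma}
\begin{proof}
All $\ell_t$ are at most $L$, except with probability $n2^{-L}$. We have $\E\,2^{\ell_1/2}<2$. By $(\ast)$ and Markov's inequality, every update therefore ends with
\begin{equation}\label{eq:lookahead}
\sum_{t\in S}(\ell_t-\log v_t)\le2(|S|+L),
\end{equation}
except with total probability $n2^{-L}$. Since $2n2^{-L}<0.01$, we may assume both events.

Encode the views in heavy order with Lemma~\ref{lem:code}, each relative to the nearest preceding view and the first relative to the origin. By Lemmas~\ref{lem:count} and~\ref{lem:digits}, this takes $\sum_tO(d\log(2+G_t/(\eta\rho_t)))=O(kMLd\log(1/\eta))$ bits.

Next encode the $y_t$ from oldest to newest. If $E_t\ge\hat\rho_t$, then $\delta_t=\eta\hat\rho_t$, and we encode $y_t$ relative to $q_t$. As $\|y_t-q_t\|\le\eta\rho_t$, this takes $O(d(1+\ell_t-\log v_t))$ bits. If $E_t<\hat\rho_t$, then $\delta_t\ge\eta E_t$, and we encode $y_t$ relative to the older point $y_u$ that attains $E_t$. As $\|y_t-y_u\|\le E_t+\delta_t\le(1+1/\eta)\delta_t$, this takes $O(d\log(1/\eta))$ bits. By \eqref{eq:lookahead}, the total is again $O(kMLd\log(1/\eta))$. Note that $\log(1/\eta)=O(\log(k/\epsilon))$.

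Each item also stores two pointers, $\ell_t$, and the exponents of $v_t$, $f_t$ and its two grid sides. These take $O(\log(kML))$ bits. The tolerance $\delta_t$ is needed only through $\sigma(\delta_t)$.

During an update we keep the old encoding unchanged, store the new point explicitly, and modify a copy of the list and of the exponents. Every point needed by the update is a rounding of an old $y_t$ or of the new point. Any one coordinate of it is recovered by following the pointers and decoding along that chain, holding one $O(L)$-bit value at a time. Squared distances are accumulated coordinate by coordinate. All comparisons are made exactly after raising both sides to the power $2z$. Each item undergoes $O(L)$ raises and flips, so the update takes polynomial time. Finally, the new encoding is written to a second buffer.
\end{proof}

\paragraph{Independent sampling.}
We turn to correctness. Fix $T$ and $w$, and let $C^*$ be an optimal query. The weights $w_t$ are nondecreasing in $t$. Let $I=\{t\le T:w_t>0\}$, which we may assume is nonempty. Until the end of Lemma~\ref{lem:adaptive}, sums and maxima over indices range over $I$. Fix any $F>0$ with $kF\ge\opt$.

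Write $W(B)=\sum_{t:\,p_t\in B}w_t$ and define the Mettu--Plaxton radii
\[
r(x)=\min\{r>0:r^z\,W(B(x,r))\ge F\},\qquad r_t=r(p_t).
\]
The function $r(\cdot)$ is $1$-Lipschitz, and $W(B(x,r))<F/r^z$ for $0<r<r(x)$. We also have
\begin{equation}\label{eq:radii}
\sum_tw_tr_t^z\le2\cdot3^zkF.
\end{equation}
To see this, let $c\in C^*$ be nearest to $p_t$. If $\|p_t-c\|\ge r(c)/2$, then $r_t\le3\|p_t-c\|$, and such points contribute at most $3^z\opt$. The other points assigned to $c$ have $r_t\le3r(c)/2$ and total weight at most $2^zF/r(c)^z$. They contribute at most $3^zF$ per center.

For a nonnegative vector $V=(V_t)_{t\in I}$ define
\begin{align*}
\Phi(V)&=\frac1{kF}\sum_tV_tw_t\dist(p_t,C^*)^z,\qquad
\Psi(V)=\max_t\frac{r_t^z}F\sum_{u:\,\|p_u-p_t\|\le r_t/8}V_uw_u,\\
X(V)&=\sup_C\frac{\big|\sum_t(V_t-1)w_t\dist(p_t,C)^z\big|}{\cost(C)+kF}.
\end{align*}
All three functions are convex. The last is the coreset error. The first two measure how far $V$ overestimates the optimal cost and the local densities. Let $\pi_t$ be the smallest power of two that is at least $\min(1,Nw_tr_t^z/F)$, and put
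\[
V^\circ_t=\pi_t^{-1}\,\mathbf 1[2^{\ell_t}\ge\pi_t^{-1}].
\]
These variables are independent and have mean one.

\begin{lemma}\label{lem:offline}
There is a constant $c_1$, depending only on $z$, with $\E\Psi(V^\circ)\le c_1$ and $\E X(V^\circ)\le c_1\epsilon$.
\end{lemma}
\begin{proof}
Let $Z=\{t:\pi_t<1,\ V^\circ_t>0\}$ and $\omega_t=w_t/\pi_t$. By \eqref{eq:radii}, $\sum_t\pi_t=O(kN)$. Also
\begin{equation}\label{eq:omega}
\omega_t\le F/(Nr_t^z)\qquad\text{whenever }\pi_t<1.
\end{equation}

\emph{Step 1: local densities.} Let $B_t=B(p_t,r_t/8)$. Indices with $\pi_u=1$ contribute at most $8^z$ to the $t$th expression in $\Psi$. Each $u\in Z$ with $p_u\in B_t$ has $r_u\ge7r_t/8$ and contributes $O(1/N)$ by \eqref{eq:omega}. For such $u$ we have $B_t\subseteq B(p_u,r_u/2)$. The latter ball has weight at most $2^zF/r_u^z$, and its points have radii at most $3r_u/2$. So it contains at most $2\cdot3^zN$ members of $Z$ in expectation.

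Condition on $u\in Z$, apply the Chernoff bound to the other indices, and sum over $u$. For $x\ge12\cdot3^zN$, the probability that some $B_t$ contains more than $x+1$ members of $Z$ is at most $2^{-x}\sum_u\pi_u=O(kN2^{-x})$. Since $N\ge\log k$, the largest of these counts has expectation $O(N)$. Thus $\E\Psi(V^\circ)=O(1)$.

\emph{Step 2: anchors.} Scan the points by increasing $r_t$, and make $p_t$ an \emph{anchor} if no earlier anchor lies within $2r_t$. The balls $B(a,r(a))$ around anchors are disjoint. Every $t$ has an anchor $a'$ with $r(a')\le r_t$ and $\|p_t-a'\|\le2r_t$. If $p_t\in B(a,r(a))$ for an anchor $a$, put $a_t=a$. Otherwise put $a_t=a'$. In the first case $r(a)\le2r_t$, since otherwise $a'$ would be an earlier anchor within $2r(a)$ of $a$. In both cases
\[
\|p_t-a_t\|\le2r_t,\qquad r(a_t)\le2r_t.
\]
The weight $W_a=\sum_{t:\,a_t=a}w_t$ is at least $F/r(a)^z$, and $\sum_aW_ar(a)^z=O(kF)$ by \eqref{eq:radii}. So there are $O(k)$ anchors. By \eqref{eq:radii} again,
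\begin{equation}\label{eq:anchorcost}
\sum_tw_t\dist(a_t,C)^z=O(\cost(C)+kF).
\end{equation}
By \eqref{eq:omega}, $\omega_t\le2^zW_{a_t}/N$ when $\pi_t<1$. Hence $W_a^{-1}\sum_{t:\,a_t=a}(V^\circ_t-1)w_t$ has independent centered terms of size $O(1/N)$ and total variance $O(1/N)$. Let $Y_0$ be its largest absolute value over the anchors. Bernstein's inequality gives $\E Y_0=O(\sqrt{\log(2k)/N})=O(\epsilon)$.

\emph{Step 3: truncated costs.} Put $R_t=r_t/\epsilon$. Let either $x_t=p_t$ for all $t$, or $x_t=a_t$ for all $t$. For $\pi_t<1$ define
\[
h_C(t)=\frac{N\epsilon^z}F\,\omega_t\min(\dist(x_t,C),R_t)^z\in[0,1].
\]
Put $H_C=\sum_{t\in Z}h_C(t)$ and $\mu=kN\epsilon^z$. We claim that
\begin{equation}\label{eq:Y}
Y=\sup_C\frac{|H_C-\E H_C|}{\mu+\E H_C}\qquad\text{satisfies}\qquad\E Y=O(\epsilon).
\end{equation}

Fix $Z$, let $m=|Z|+2$, and let $\alpha\in[1/(2m),1/2]$. We first cover the vectors $(\sqrt{h_C(t)})_{t\in Z}$ in $\ell_\infty$. With $\phi(u)=\min(1,u)^{z/2}$, we have
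\[
\sqrt{h_C(t)}=\theta_t\min_{c\in C}\phi(\|x_t-c\|/R_t)
\]
for numbers $\theta_t\in[0,1]$ that do not depend on $C$. The value $\phi(u)$ changes by $O(\alpha)$ if $u$ is multiplied by a factor in $[1,1+\alpha]$, or shifted by at most $\alpha^2$. So we may measure distances after applying the map $g$ of Proposition~\ref{prop:terminal} for $\{x_t:t\in Z\}$.

Given a center $c$, choose $t\in Z$ with the smallest $R_t$ subject to $\|g(x_t)-g(c)\|<R_t$. If there is none, all values of $\phi$ are $1$. Otherwise record $t$ and the point nearest to $g(c)$ in a fixed $\alpha^2R_t$-net of $B(g(x_t),R_t)$. Coordinates $u$ with $R_u<R_t$ have value $1$, and the record determines all others up to $O(\alpha)$. There are at most $m(3/\alpha^2)^{d'}$ records. Take one record for each center and rescale $\alpha$. The vectors $\sqrt{h_C}$ then fall into $\exp(O(k\alpha^{-2}\log^2m))$ classes of $\ell_\infty$ diameter at most $\alpha$.

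If $H_C,H_{C'}\le x$ and $C,C'$ are in the same class, then $\|h_C\|_2\le\sqrt x$ and
\[
\|h_C-h_{C'}\|_2\le\alpha\,\big\|\sqrt{h_C}+\sqrt{h_{C'}}\big\|_2\le2\alpha\sqrt x.
\]
So \eqref{eq:dudley} with $u_0=\sqrt x/m$ gives $\E_\xi\sup_{C:H_C\le x}|\langle\xi,h_C\rangle|=O(\sqrt{kx}\log^2m)$. Summing over the ranges $2^{j-1}\mu\le\mu+H_C<2^j\mu$, $j\ge1$, we obtain
\[
\mathcal R(Z):=\E_\xi\sup_C\frac{|\langle\xi,h_C\rangle|}{\mu+H_C}=O\big(\sqrt{k/\mu}\,\log^2m\big).
\]
Since $\mu+H_C\le(1+Y)(\mu+\E H_C)$, symmetrization yields $\E Y\le2\,\E[(1+Y)\mathcal R(Z)]$. Let $m_0=kN+6\E|Z|=O(kN)$. If $|Z|\le m_0$, then $\mathcal R(Z)=O(\epsilon)$ by the choice of $N$. In every case $\mathcal R(Z)\le1$ and $Y\le1+|Z|$, so by the Chernoff bound the event $|Z|>m_0$ contributes $O(\epsilon)$. Thus $\E Y\le O(\epsilon)(1+\E Y)$, which proves \eqref{eq:Y} for small $\epsilon$.

\emph{Step 4: the full cost.} For one index write $b=\dist(p_t,C)$, $b'=\dist(a_t,C)$ and $R=R_t$, so that $|b-b'|\le2\epsilon R$. Then
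\[
b^z=(b')^z+\min(b,R)^z-\min(b',R)^z+\big[\max(b,R)^z-\max(b',R)^z\big].
\]
The bracket is zero unless $b\ge R/2$, so its absolute value is $O(\epsilon)b^z$. Multiply the identity by $(V^\circ_t-1)w_t$, sum over $t$, and divide by $\cost(C)+kF$. By \eqref{eq:anchorcost}, the first term contributes $O(Y_0)$. The next two contribute $O(Y_1)$ and $O(Y_2)$, where $Y_1,Y_2$ are the two versions of $Y$. The bracket contributes $O(\epsilon)(2+X(V^\circ))$. For small $\epsilon$ this gives $X(V^\circ)=O(Y_0+Y_1+Y_2+\epsilon)$, and the lemma follows.
\end{proof}

\paragraph{The streaming sample.}
We now compare the algorithm with $V^\circ$. The first step is to identify what a raise certifies.

\begin{lemma}\label{lem:raise}
Whenever the budget of $t$ is raised to $\lambda$, at least $kM$ stored items $u\ge t$ satisfy $v_u\dist(p_u,C^*)^z\ge\lambda/4^z$.
\end{lemma}
\begin{proof}
Every $u\in U_\lambda$ has $u\ge t$ and $\|q_u-p_u\|\le\rho_u(\lambda)/4$. Suppose that $M+1$ items of $U_\lambda$ satisfy $\|p_u-c\|\le\rho_u(\lambda)/4$ for one center $c$. The last of them in heavy order, say $u$, has the largest $\rho_u(\lambda)$. The other $M$ views then lie in $B(q_u,\rho_u(\lambda))$, so $u$ would not have been selected. Thus all but $kM$ items of $U_\lambda$ have $\dist(p_u,C^*)>\rho_u(\lambda)/4$. Since $|U_\lambda|\ge2kM$, the lemma follows.
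\end{proof}

\begin{lemma}\label{lem:adaptive}
If $c_0$ is large enough, then with probability at least $0.97$ the state at time $T$ satisfies
\[
\Big|\sum_{t\in S}v_tw_t\dist(p_t,C)^z-\cost(C)\Big|\le200c_1\epsilon\,\cost(C)\qquad\text{for all queries }C.
\]
\end{lemma}
\begin{proof}
At any moment, let $V_t$ be $1$ if $t$ has not arrived, $v_t$ if it is stored, and $0$ if it has been deleted. Stop at the first moment when $\Phi(V)>100$ or $\Psi(V)>100c_1$, or else at the end of update $T$. Every rule applied before we stop is applied in a state with $\Phi\le100$ and $\Psi\le100c_1$.

If the budget of $t\in I$ is raised to $\lambda$ in such a state, then Lemma~\ref{lem:raise} and $w_u\ge w_t$ give $kMw_t\lambda/4^z\le100kF$. So, until we stop,
\begin{equation}\label{eq:budget}
f_t>\fmin\quad\Longrightarrow\quad w_tf_t\le100\cdot4^zF/M.
\end{equation}

Now consider a flip of $t\in I$ before we stop. We claim that, just before the flip,
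\begin{equation}\label{eq:flip}
w_tv_tr_t^z\le c_2F/M,\qquad\text{where }c_2=100\max(1312^z,c_1).
\end{equation}
The items $u$ that trigger the flip have $f_u\le f_t$ and $v_u\ge v_t$. Hence $\rho_u\le\rho_t$ and $\|p_u-p_t\|\le41\rho_t$. If $f_t>\fmin$ and $r_t\le328\rho_t$, then $w_tv_tr_t^z\le328^zw_tf_t$, and \eqref{eq:budget} gives the claim. Otherwise all these $p_u$ lie in $B(p_t,r_t/8)$. This is clear if $r_t>328\rho_t$. If $f_t=\fmin$, then $41\rho_t<1$, so $p_u=p_t$. Therefore
\[
Mw_tv_t\le\sum_uw_uv_u\le100c_1F/r_t^z,
\]
which again gives \eqref{eq:flip}.

Choose $c_0\ge4c_2$. Since $\pi_t\le2Nw_tr_t^z/F$, inequality \eqref{eq:flip} implies $2v_t\le1/\pi_t$ just before every such flip. Let $\bar V$ be the vector at the stopping moment. If $t$ has been deleted, then $2^{\ell_t}<1/\pi_t$, so $V^\circ_t=0=\bar V_t$. Otherwise $\bar V_t\le1/\pi_t$, and by $(\ast)$ the conditional probability of $2^{\ell_t}\ge1/\pi_t$ is $\bar V_t\pi_t$. Thus
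\[
\bar V=\E\big[V^\circ\mid\text{outcomes of the flips up to the stopping moment}\big].
\]
By Jensen's inequality and Lemma~\ref{lem:offline}, $\E\Phi(\bar V)\le1$, $\E\Psi(\bar V)\le c_1$ and $\E X(\bar V)\le c_1\epsilon$. With probability at least $0.97$, none of the three variables exceeds $100$ times its bound. In that event we did not stop early, and the error at time $T$ is at most $100c_1\epsilon(\cost(C)+kF)$ for all $C$.

If $\opt>0$, take $F=\opt/k$. If $\opt=0$, let $F$ decrease to $0$. The algorithm does not depend on $F$, so the events that the last error bound holds are nested, and their intersection has probability at least $0.97$.
\end{proof}

\paragraph{Rounding.}
It remains to replace $p_t$ by $y_t$.

\begin{lemma}\label{lem:round}
At time $T$, $\ \E\sum_{t\in S}v_tw_t\|y_t-p_t\|^z=O(\epsilon^z)\,\opt$.
\end{lemma}
\begin{proof}
Write $e_t=\|y_t-p_t\|$ and $b_t=\dist(p_t,C^*)$. Fix $i\le T$ and consider only the stored items $t\ge i$. Let $\varphi_i$ be their largest budget exceeding $\fmin$, or $0$ if there is none. We have $e_t\le\eta\rho_t$, and $e_t=0$ if $f_t=\fmin$. So $v_te_t^z\le\eta^z\varphi_i$ for all these items.

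If $b_t>\rho_t$, then $e_t\le\eta b_t$. Split the remaining items into at most $k$ groups according to their nearest center in $C^*$. The oldest items of the groups contribute at most $k\eta^z\varphi_i$ to $\sum v_te_t^z$.

Let $u<t$ be consecutive in one group. We claim that $v_t\le Mv_u$. If $v_t\ge v_u$, then $\rho_t\le\rho_u$ and $\|q_t-q_u\|\le4\rho_u$, so the claim holds because the Flip rule does not apply to $u$. Next, $u$ was stored whenever $\delta_t$ was updated, and rounding errors never decrease. So every value of $E_t$ was at most $b_t+b_u+e_t+e_u$. Hence $e_t\le\delta_t\le\eta(b_t+b_u+e_t+e_u)$, which gives $e_t\le2\eta(b_t+b_u+e_u)$ and
\[
v_te_t^z\le(6\eta)^z\big(v_tb_t^z+Mv_ub_u^z+Mv_ue_u^z\big).
\]
Each item plays the role of $u$ at most once, and $kM(6\eta)^z\le\epsilon^z/2$. Summing, and moving the terms in $e_u$ to the left, we get
\begin{equation}\label{eq:suffix}
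\sum_{t\in S,\,t\ge i}v_te_t^z=O(\epsilon^z)\Big(\varphi_i+\sum_{t\in S,\,t\ge i}v_tb_t^z\Big).
\end{equation}

Let $Q_i=\sum_{t=i}^Tb_t^z$. The weight of each index, taken as $0$ after deletion, is a bounded martingale starting at $1$. So the last sum in \eqref{eq:suffix} has expectation $Q_i$. If $\varphi_i=\lambda>0$, then by Lemma~\ref{lem:raise} at least two indices $u\in[i,T]$ satisfy $2^{\ell_u}b_u^z\ge\lambda/4^z$. These events are independent over $u$, and have probabilities at most $4^zb_u^z/\lambda$. Summing over powers of two,
\[
\E\varphi_i\le\sum_\lambda\lambda\min\big(1,(4^zQ_i/\lambda)^2\big)=O(Q_i).
\]
Thus \eqref{eq:suffix} has expectation $O(\epsilon^z)Q_i$. Multiply by $w_i-w_{i-1}\ge0$, where $w_0=0$, and sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Run Algorithm~\ref{alg}, store the arrival time of each item in $O(\log n)$ bits, and abort if some $\ell_t$ exceeds $L$ or \eqref{eq:lookahead} fails. By the proof of Lemma~\ref{lem:memory}, the stated memory and time bounds then hold in the worst case, and the algorithm aborts with probability at most $0.01$.

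By Lemma~\ref{lem:round} and Markov's inequality, $\sum_{t\in S}v_tw_t\|y_t-p_t\|^z=O(\epsilon^z)\opt$ with probability at least $0.99$. Minkowski's inequality then gives, for every query $C$,
\[
\Big|\Big(\sum_{t\in S}v_tw_t\dist(y_t,C)^z\Big)^{1/z}-\Big(\sum_{t\in S}v_tw_t\dist(p_t,C)^z\Big)^{1/z}\Big|=O(\epsilon)\,\cost(C)^{1/z}.
\]
Together with Lemma~\ref{lem:adaptive}, this shows that the output is an $O(\epsilon)$-coreset with probability at least $0.95$.
\end{proof}

\section{Polynomial decay}\label{sec:poly}
The updates of Algorithm~\ref{alg} use only the order of the items. We can therefore shorten the arrival times without affecting anything except the output weights.

\subsection{Algorithm}
Item $t$ keeps an integer $j$, initially $0$, and the time $\tilde t$ obtained by rounding $t$ up to a multiple of $2^j$. Its estimated age at time $T$ is $\tilde\tau=T-\tilde t+1$. After every arrival, while $2^{j+1}\le\epsilon\tilde\tau/s$, we increase $j$ by one and round $\tilde t$ up accordingly. At query time the item receives weight $v_t\,w(\tilde\tau)$.

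\subsection{Analysis}
\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $\tau=T-t+1\ge\tilde\tau$ be the true age. If $j=0$, then $\tilde\tau=\tau$. Otherwise $\tau-\tilde\tau<2^j\le\epsilon\tau/s$. By the two monotonicity assumptions on $w$,
\[
w(\tau)\le w(\tilde\tau)\le(1-\epsilon/s)^{-s}w(\tau)\le w(\tau)/(1-\epsilon).
\]
So the output remains an $O(\epsilon)$-coreset.

After each update $\tilde\tau<2^{j+1}s/\epsilon$. Given $T$, the value $\tilde t$ is therefore determined by $j$ and the integer $\lfloor T/2^j\rfloor-\tilde t/2^j\in[0,2s/\epsilon]$. This takes $O(\log L+\log(s/\epsilon))$ bits per item. Adding the bound of Lemma~\ref{lem:memory} completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}
We prove Theorem~\ref{thm:lower}. In each argument, a prefix of the stream encodes independent random messages. Each message is then recovered from the memory state by appending copies of the point $0$ and examining the output. The number of memory bits is at least the mutual information between the state and all messages. By independence, this is at least the sum of the informations about the individual messages.

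\paragraph{The term $kd\log n$.}
Insert a uniformly random set of $k$ distinct grid points. All have positive weight under both decay functions. This set is the only query of cost zero, so a coreset determines it. By Fano's inequality the memory is $\Omega\big(\log\binom{\Delta^d}k\big)=\Omega(kd\log n)$, using $k\le\sqrt\Delta$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
It remains to prove the bound $\Omega(k\log^2n)$. We use the locations $0,1,\dots,k$ on a coordinate axis. Let $J=\lfloor(\log n)/12\rfloor$. The stream begins with blocks $J,J-1,\dots,1$, in this order. Each block has $2^J$ slots of length $k8^J$. For every block $j$ and $g\in\{1,\dots,k\}$, choose a uniform $J$-bit number $x_{j,g}$, and put $8^j$ copies of location $g$ in slot $x_{j,g}$ of block $j$. Fill all other positions up to time $\lfloor n/2\rfloor$ with $0$.

From the state at that time, append zeros until the window begins at the start of a chosen slot $y$ of block $j$. Query the $k$ locations other than $g$. The cost is the number of copies of $g$ in the window. It is at least $8^j$ if $x_{j,g}\ge y$, and at most $8^j/7$ otherwise. A $\frac12$-coreset distinguishes these cases.

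Given any prefix of the binary expansion of $x_{j,g}$, one such comparison reveals the next bit with probability at least $9/10$. By the chain rule and Fano's inequality, the state has $\Omega(J)$ bits of information about each of the $kJ$ numbers.
\end{proof}

\paragraph{A stream for polynomial decay.}
Divide all distances by $\sqrt d$, which does not affect the coreset property. Let $\kappa=\lfloor k/2\rfloor$. Let $\beta$ be a large integer constant and $b=\lceil\beta^{s/(2z)}\rceil\ge8$. Let $J=\lfloor c\log n\rfloor$ for a constant $c>0$ that is small in terms of $\beta,s,z$. Put
\[
A_j=\lceil\sqrt n\,\rceil\beta^j,\qquad G=8b^J16^J.
\]
For small $c$ we have $\kappa4^{zJ}\le\sqrt n$, $3A_J\le n$ and $\kappa G\le\Delta$.

There are $\kappa$ groups. Group $g\in\{0,\dots,\kappa-1\}$ has \emph{base} $gG\cdot(1,\dots,1)$. For every scale $j\in\{1,\dots,J\}$, the group has one \emph{burst}. A burst is specified by a symbol $x\in\{1,\dots,J\}$ and an integer offset in $[D,2D)^d$, where $D=b^j4^{J+x}$. It consists of $4^{z(J-x)}$ copies of the base plus the offset. The offset has length in $[D,2D)$. So, whatever the symbol, the unweighted cost of serving the burst from its base lies in $[m_j,2^zm_j)$, where $m_j=(b^j16^J)^z$. Offsets have length less than $G/4$, and points of different groups are at least $3G/4$ apart.

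At time $T_0=2A_J$, the bursts of scale $j$ occupy ages in $(A_j,2A_j]$. All other arrivals, before and after $T_0$, are the base $0$. At time $T_0+A_j$, the points of scale $i$ have ages between $A_{\max(i,j)}$ and $3A_{\max(i,j)}$. Put $K_j=\kappa m_jA_j^{-s}$. At that time, every query $C$ containing all bases has the following two properties.
\begin{enumerate}
\item[(i)] The points outside the bursts of scale $j$ cost at most
\[
2^zK_j\sum_{i\ge1}\big(b^{-zi}+(b^z\beta^{-s})^i\big)=:\theta K_j.
\]
Since $\beta^{s/2}\le b^z\le2^z\beta^{s/2}$, the number $\theta$ tends to $0$ as $\beta$ grows.
\item[(ii)] If at least $\kappa/2$ bursts of scale $j$ are at distance at least $D/2$ from $C$, each for its own $D$, then $\cost(C)\ge\gamma K_j$, where $\gamma=2^{-z-1}3^{-s}$.
\end{enumerate}
Fix $\beta$ so that $3\cdot2^z\theta<\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
It remains to prove the bound $\Omega(k\log n\log\log n)$. Greedy selection gives a code in $\{1,\dots,J\}^\kappa$ with pairwise Hamming distance at least $\kappa/2$ and at least $(\sqrt J/2)^\kappa$ words. For each scale, choose the symbols as an independent uniform codeword, and use the offsets $(D,\dots,D)$.

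Fix $j$. For a codeword $y$, let $C_y$ consist of the bases and the $\kappa$ burst locations that $y$ would produce at scale $j$. At time $T_0+A_j$, the true codeword has $\cost(C_y)\le\theta K_j$ by (i). Any other codeword misses at least $\kappa/2$ bursts by at least $3D/4$, so it has $\cost(C_y)\ge\gamma K_j$ by (ii). Since $3\theta<\gamma$, a $\frac12$-coreset identifies the true codeword. By Fano's inequality, the state at time $T_0$ has $\Omega(\kappa\log J)$ bits of information about each of the $J$ codewords.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Set all symbols to $J$, so that each burst is a single point, and choose all offsets independently and uniformly. An offset of scale $j$ has entropy $H_j=d\log(b^j16^J)=\Omega(d\log n)$.

Let $Z$ be a $\frac12$-coreset of input points at time $T_0+A_j$. Let $C_1$ consist of the bases and all points of scale $j$. Let $C_2$ consist of the bases and those points of scale $j$ that lie in $Z$. Every $p\in Z$ satisfies $\dist(p,C_2)\le2\dist(p,C_1)$. Indeed, the left side is zero if $p$ is a base or has scale $j$. Otherwise, since $b\ge8$, the distance from $p$ to any point of scale $j$ is at least half its distance to its base.

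Applying the coreset property to both queries gives $\cost(C_2)\le3\cdot2^z\cost(C_1)$, which is less than $\gamma K_j$ by (i). By (ii), $Z$ contains more than half of the points of scale $j$. The group and scale of an input point are determined by its location. So, with probability at least $9/10$, the output reveals more than half of the offsets of scale $j$ exactly. Their joint entropy given the output is therefore at most $1+(0.9/2+0.1)\kappa H_j$. Hence the state at time $T_0$ has at least $0.45\kappa H_j-1=\Omega(kd\log n)$ bits of information about each of the $J$ scales.
\end{proof}

\end{document}
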